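\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sx}{\mathbb{S}}
\DeclareMathOperator{\dist}{dist}

\title{Exactly when is an invariant predictor Out-of-Distribution optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Out-of-Distribution (OOD) generalization problem asks for a predictor whose worst risk over a family of environments is as small as possible. Koyama and Yamaguchi showed that an invariant predictor solves it under a \emph{controllability condition}, which is sufficient but not necessary. We prove that an invariant predictor is OOD optimal for every loss \emph{if and only if} its feature is \emph{weakly controllable}. This holds for arbitrary families of environments on arbitrary measurable spaces. We also compute the largest excess risk $\Delta$ of the invariant predictor over losses in $[0,1]$. The violation $\Gamma$ of weak controllability satisfies $\Delta\le\Gamma\le7\Delta+3(I\Delta)^{1/3}$, where $I$ bounds the mutual information between feature and target, and the cube root is optimal in both $I$ and $\Delta$. When losses may depend on the feature, we show that invariance itself is necessary. Finally, we give a version of the Maximal Invariant Predictor that does not require a greatest invariant feature.
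\end{abstract}

\section{Introduction}
A predictor is often deployed under a distribution other than the one it was trained on. A standard model of this situation is a family $\{P_e:e\in\Env\}$ of laws of an input $X$ and a target $Y$, one for each environment. Given a loss $\ell$, a predictor is \emph{OOD optimal} if it minimizes
\begin{equation}\label{eq:ood}
R(f)=\sup_{e\in\Env}\E_e[\ell(f(X),Y)]
\end{equation}
over all measurable $f$. Many methods look for such a predictor among the functions of an \emph{invariant feature}, that is, a feature $\Phi=h(X)$ for which the law of $Y$ given $\Phi$ does not depend on $e$ \cite{irm,rojas}.

The justification of this strategy has so far consisted of sufficient conditions. Rojas-Carulla et al.\ \cite{rojas} treated subsets of coordinates under the squared loss. Koyama and Yamaguchi \cite{ky} allowed nonlinear features and convex Bregman losses, assuming that every environment can be modified, without changing the law of $\Phi$, so that $X$ says nothing more about $Y$ than $\Phi$ does. Later guarantees \cite{christiansen,toyota} also require a rich enough family of environments. Most recently, K\"uhne, Schur and Peters \cite{kuhne} gave sufficient conditions for the stable blanket of a causal model, with examples showing that their conditions cannot simply be dropped. What, then, \emph{must} a family look like if an invariant predictor is optimal for it?

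We answer this question with a condition that is both necessary and sufficient for optimality under all losses. It is strictly weaker than controllability, and it yields a stronger conclusion, since the loss need be neither Bregman nor convex. We also determine the optimal rate at which the equivalence degrades when optimality is only approximate. Section~\ref{sec:theory} presents the results, Section~\ref{sec:method} turns the condition into a linear program, and Section~\ref{sec:related} discusses earlier work. The Appendix contains the formal statements and their proofs.

\section{Theory}\label{sec:theory}
We first fix terminology and state the characterization (Section~\ref{sec:wc}). We then give its quantitative form (Section~\ref{sec:quant}), its variants for other classes of losses (Section~\ref{sec:other}), and an objective function (Section~\ref{sec:mip}).

\subsection{Preliminary remarks on invariant predictors and mixtures}
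Let $\Phi$ be invariant, and write $\pi(\cdot|\Phi)$ for the common conditional law of $Y$. Its \emph{invariant predictor} $f_\Phi$ takes the action with the least expected loss under $\pi(\cdot|\Phi)$. For a Bregman loss this is $\E[Y|\Phi]$. The formal controllability condition of \cite{ky} supplies the following property:
\begin{equation}\label{eq:ky}
\text{for each $e$ there is $e'$ with the same law of $\Phi$ and with $Y\perp X\mid\Phi$ under $P_{e'}$.}\tag{KY}
\end{equation}
There are two reasons why this is more than one needs. First, \eqref{eq:ood} is unchanged if mixtures of environments are added to the family. Second, $e'$ only has to be at least as hard as $e$, so $\Phi$ may be noisier under $e'$. Our main theorem says that, up to taking limits, there is no third reason.

\subsection{Weak Controllability Condition}\label{sec:wc}
\begin{thm}[\textbf{Weak controllability (Informal)}]\label{thm:inf-main}
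Call an invariant feature $\Phi$ \textbf{weakly controllable} if for every environment $e$ there is a mixture $Q$ of environments such that, up to an arbitrarily small error,
\begin{itemize}
\item[(W1)] $Y\perp X\mid\Phi$ under $Q$, and
\item[(W2)] the law of $(\Phi,Y)$ under $Q$ arises from its law under $P_e$ by passing $\Phi$ through a noisy channel.
\end{itemize}
The invariant predictor is OOD optimal for every loss if and only if $\Phi$ is weakly controllable.
\end{thm}
The formal version is Theorem~\ref{thm:main}. For compact families, a single mixture satisfies (W1) exactly (Corollary~\ref{cor:compact}).

Necessity is the harder direction. Optimality implies that the \emph{feature} in any mixture can be used to simulate the \emph{whole input} of some other mixture. That second mixture need not satisfy (W1). We therefore extract its feature, simulate a third mixture, and continue. Every step at which (W1) fails destroys some information about $Y$. Once $Y$ is discretized there is only a finite amount of information to destroy, so some step nearly satisfies (W1).

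\subsubsection{Intuitive explanation (Animals in fog)}
Let $Y$ be ``cow'' or ``camel'' with equal probability. The input consists of an outline $\Phi$ and a background, which are independent given $Y$. In clear weather the outline indicates the right animal with probability $3/4$. Fog independently makes it unreadable with probability $1/2$. The background is grass or sand, and it matches the animal's habitat with probability $b$. Consider the three environments
\[
(\text{clear},\,b=0.9),\qquad(\text{fog},\,b=0.9),\qquad(\text{fog},\,b=0.1).
\]
The outline is invariant. The background is informative in all three environments, so \eqref{eq:ky} fails. It still fails if mixtures are admitted, because the only mixture without fog is the first environment.

However, in the equal mixture of the two foggy environments the background is independent of $(\Phi,Y)$. A foggy outline is also a noisy copy of a clear one. This mixture therefore satisfies (W1) and (W2) for all three environments, and ignoring the background is optimal for every loss.

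\subsubsection{Weak controllability vs the condition of Koyama and Yamaguchi}
\begin{cor}
For invariant features, \eqref{eq:ky} implies weak controllability, and the converse is false.
\end{cor}
For the implication take $Q=P_{e'}$. The example above disproves the converse. Thus Theorem~\ref{thm:inf-main} contains the controllability theorem of \cite{ky}, which in turn generalizes the condition of \cite{rojas}. The small error in (W1) cannot be avoided either. If the environments shift the remaining coordinates of $X$ by arbitrary vectors, then $\Phi$ is always weakly controllable, although no mixture need satisfy (W1) exactly (Appendix~\ref{app:exact}).

\subsection{The cost of violating the condition}\label{sec:quant}
Let $\Gamma$ be the least total error in (W1) and (W2), for the worst $e$. Let $\Delta$ be the least error with which the feature under $P_e$ can simulate the input of some mixture, again for the worst $e$. Both are measured in total variation, jointly with $Y$. Put $I=\sup_eI_{P_e}(Y;\Phi)$, in nats.

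\begin{thm}[\textbf{Cube-root law (Informal)}]\label{thm:inf-quant}
The supremum of $R(f_\Phi)-\inf_fR(f)$ over losses with values in $[0,1]$ equals $\Delta$, and
\[
\Delta\le\Gamma\le7\Delta+3(I\Delta)^{1/3}.
\]
The term $(I\Delta)^{1/3}$ is optimal up to a constant. The exponent $1/3$ is optimal already for binary $Y$.
\end{thm}
See Theorems~\ref{thm:main} and~\ref{thm:sharp}. The bound involves neither the dimension of $X$ nor the number of environments.

\subsection{Smaller and larger classes of losses}\label{sec:other}
One may care about a single loss, such as the cross entropy. With finitely many labels, optimality is then equivalent to (W1) holding approximately on a nearly worst mixture (Proposition~\ref{prop:single}). In particular, if the law of $\Phi$ is the same in all environments, as in Colored MNIST \cite{irm}, then \emph{optimality for the cross entropy alone implies optimality for every loss}.

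One may also let the cost of an error depend on $\Phi$. In that case invariance no longer has to be assumed.

\begin{thm}[\textbf{Necessity of invariance (Informal)}]\label{thm:inf-inv}
Let $\Phi$ be any feature and $\pi(\cdot|\Phi)$ any probabilistic forecast. Acting on this forecast is OOD optimal for all $\Phi$-dependent losses if and only if $\Phi$ is invariant with conditional law $\pi$, and \eqref{eq:ky} holds, up to an arbitrarily small error, with a mixture in place of $e'$.
\end{thm}
The formal version is Theorem~\ref{thm:inv}. It identifies the conclusion for which the hypotheses of \cite{ky}, closed under mixtures and limits, are exactly the right ones.

\subsection{Minimax Invariant Predictor}\label{sec:mip}
The Maximal Invariant Predictor (MIP) of \cite{ky} maximizes the pooled information $I(Y;\Psi)$ over invariant features $\Psi$. Its guarantee assumes that one invariant feature determines all the others. That greatest feature predicts at least as well as any other invariant feature in every environment, so its optimality extends at once to weak controllability. Without a greatest feature, MIP can fail even under \eqref{eq:ky}, but a worst-case objective succeeds.

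\begin{thm}[\textbf{Minimax Invariant Predictor (Informal)}]\label{thm:inf-mip}
Consider a compact family with finitely many labels and a common support of inputs. If some invariant feature is weakly controllable, then every solution of
\begin{equation}\label{eq:mip}
\min_{\Psi\ \mathrm{invariant}}\ \max_{e\in\Env}\ H_{P_e}(Y|\Psi)
\end{equation}
gives the same forecast, and its invariant predictor is OOD optimal for every loss. The same statement for MIP is false.
\end{thm}
The formal version is Theorem~\ref{thm:mip}.

\section{Method}\label{sec:method}
When inputs, labels and environments are finite in number, $\Delta$ is computed by one linear program per environment:
\[
\Delta=\max_e\ \min_{\lambda,K}\ \frac12\sum_{x,y}\Big|\sum_{e'}\lambda_{e'}P_{e'}(x,y)-\sum_\phi K(x|\phi)\,P_e(\Phi=\phi,Y=y)\Big| .
\]
Here $\lambda$ is a probability vector and $K$ is a stochastic matrix. The value $0$ certifies optimality for all losses at once. Otherwise a separating hyperplane provides a loss in $[0,1]$, and a predictor that beats $f_\Phi$ by $\Delta$ (Lemma~\ref{lem:excess}). If each $P_e$ is known to within $\xi$ in total variation, then the objective, and hence $\Delta$, is known to within $2\xi$.

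\section{Related Works \& Discussion}\label{sec:related}
\textbf{Sufficient conditions.} The closest results are those of \cite{ky} and \cite{kuhne}. The strong-intervention assumption of \cite{kuhne} has the same form as \eqref{eq:ky}, and is inspired by the confounding-removing interventions of \cite{christiansen}. Gr\"unwald and Halpern \cite{gh} had earlier given a sufficient condition of this form for ignoring $X$ altogether. For a fixed loss, minimax rules are known to be Bayes rules against a worst mixture \cite{gd,gh}, and Proposition~\ref{prop:single} adapts that principle. Kamath et al.\ \cite{kamath} observed that training loss can select the wrong invariant predictor. Our example shows that this happens even under \eqref{eq:ky} with all environments pooled.

\textbf{Origin of the tools.} The formula for the excess risk uses the separation argument of Blackwell \cite{blackwell} and Le Cam \cite{lecam}. Extensions of Blackwell's order to sets of experiments appear in \cite{grt,wang}, and the equivalence of (b) and (c) in Theorem~\ref{thm:main} is a result of that kind. Our main contribution is the step from simulation to conditional independence, with its optimal rate. The entropy telescoping in this step, and the martingales in our lower bounds, come from the study of the maximal variation of martingales \cite{neyman}. Comparing true labels with labels redrawn from a forecast is the idea of outcome indistinguishability \cite{gopalan}.

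\textbf{Limitations.} As in \cite{ky}, the results concern population distributions and the whole family $\Env$. They do not say when a few training environments reveal that family. We also require invariance of the conditional law, which for regression is stronger than the invariance of the conditional mean used in \cite{irm}.

\appendix
\section{Formal versions of the theorems}
Appendices~\ref{app:not} and~\ref{app:setup} give the definitions. Appendices~\ref{app:main}--\ref{app:exact} prove Theorems~\ref{thm:inf-main} and~\ref{thm:inf-quant}. Appendix~\ref{app:other} proves the claims of Section~\ref{sec:other}, and Appendix~\ref{app:mip} proves Theorem~\ref{thm:inf-mip}.

\subsection{Remarks and notations}\label{app:not}
We write $\Sx_k$ for the simplex of laws on $[k]=\{1,\dots,k\}$. The symbol $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is half the $\ell^1$ norm, and $\dist$ is the distance in $\|\cdot\|$. A \emph{table} $T$ is a law on $[m]\times[k]$, with first marginal $T(i)$. If $0\le w\le B$, then $|\langle w,S-T\rangle|\le B\|S-T\|$ for all tables $S,T$. Stochastic matrices do not increase $\|\cdot\|$.

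We use Pinsker's inequality, $\|S-T\|^2\le\frac12\mathrm{KL}(S\,\|\,T)$. We also use the minimax theorem \cite{sion}: $\min\max=\max\min$ for a continuous convex--concave function on a product of compact convex subsets of Euclidean spaces.

\subsection{Setup}\label{app:setup}
The variables $X$, $Y$ and $\Phi=h(X)$ take values in arbitrary measurable spaces, and $\Env$ is any nonempty set. Let $\M$ be the set of finite mixtures of the $P_e$. Fix a Markov kernel $\pi$. The feature is \emph{invariant} with kernel $\pi$ if $P_e(Y\in B|\Phi)=\pi(B|\Phi)$ almost surely, for all $e$ and $B$. The same identity then holds for every mixture. We assume invariance throughout, except in Theorem~\ref{thm:inv}.

\textbf{Losses.} A \emph{loss} is a function $\ell(a,y)\in[0,\infty]$ that is measurable in $y$ and continuous in $a$, where $a$ ranges over a compact metric space $A$. It is \emph{finite} if $A=[m]$ and $\ell(i,y)=w(i,r(y))$ for a real matrix $w\ge0$ and a measurable $r$ with finite range. Put
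\[
H_\ell(\phi)=\min_{a\in A}\int\ell(a,y)\,\pi(dy|\phi).
\]
An \emph{invariant predictor} $f_\Phi$ is any measurable choice of minimizer, evaluated at $\Phi$. Its risk under a mixture $Q$ is $\E_QH_\ell(\Phi)$.

This definition covers the zero-one loss, the cross entropy (with $A=\Sx_k$) and quantile losses (with $A=[-\infty,\infty]$). It also covers the Bregman loss of any differentiable convex $g$ on an open convex subset of $\mathbb R^d$. To see this, let $A$ be the one-point compactification of the closed set of affine functions $L\le g$, and put $\ell(L,y)=g(y)-L(y)$ and $\ell(\infty,y)=\infty$. Since $g$ is bounded near $y$, the sets $\{L:\ell(L,y)\le M\}$ are compact, which gives continuity at $\infty$. Taking for $L$ the tangent at a point recovers the Bregman loss of that point. The tangent at $\E[Y|\Phi]$ is a minimizer whenever this mean exists.

\textbf{Resolutions.} A \emph{resolution} $\rho=(q,r)$ is a pair of measurable maps that send inputs to some $[m]$ and targets to some $[k]$. Let $Q^\rho$ be the law of $(q(X),r(Y))$ under $Q$, and let $\M^\rho=\{Q^\rho:Q\in\M\}$. Let $p(\phi)\in\Sx_k$ be the law of $r(Y)$ under $\pi(\cdot|\phi)$. The tables that can be simulated from the feature under $P$ form the convex set
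\[
G^\rho(P)=\big\{\big(\E_P[K_i(\Phi)\,p_j(\Phi)]\big)_{i,j}\ :\ K\text{ measurable with values in }\Sx_m\big\}.
\]
Let $Q_*$ be the law obtained by drawing $X$ from $Q$ and then $Y$ from $\pi(\cdot|h(X))$. For a mixture $Q$, invariance shows that $Q=Q_*$ exactly when $Y\perp X\mid\Phi$. The errors in (W1) and (W2) are
\[
c_\rho(Q)=\|Q^\rho-Q_*^\rho\|,\qquad d_\rho(P,Q)=\dist\big(Q_*^\rho,G^\rho(P)\big).
\]

\begin{defn}[Weak Controllability Condition]
Put
\[
\Gamma=\sup_{e,\rho}\ \inf_{Q\in\M}\big[c_\rho(Q)+d_\rho(P_e,Q)\big],\qquad
\Delta=\sup_{e,\rho}\ \dist\big(\M^\rho,G^\rho(P_e)\big).
\]
The feature is \emph{weakly controllable} if $\Gamma=0$.
\end{defn}

We record four elementary facts.
\begin{itemize}
\item[(F1)] $Q_*^\rho\in G^\rho(Q)$, by taking $K_i(\Phi)=Q(q(X)=i|\Phi)$. Hence $d_\rho(P,Q)=0$ if $\Phi$ has the same law under $P$ and $Q$. In particular, \eqref{eq:ky} implies $\Gamma=0$.
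\item[(F2)] Refining $\rho$ cannot decrease $c_\rho$, $d_\rho$ or $\dist(\M^\rho,G^\rho(P))$. Indeed, merging cells is a contraction that maps simulated tables to simulated tables.
\item[(F3)] For a finite loss $\ell(i,y)=w(i,r(y))$, we have $\min_{T\in G^\rho(P)}\langle w,T\rangle=\E_PH_\ell(\Phi)$. This follows by minimizing over $K(\phi)$ for each $\phi$.
\item[(F4)] $\dist(\M^\rho,G^\rho(P))\le\Delta$ for every $P=\sum_e\lambda_eP_e\in\M$. Indeed, suppose that $K_e$ produces $T_e\in G^\rho(P_e)$. Let $v_e$ be the density of the law of $\Phi$ under $P_e$ with respect to its law under $P$. Then $\sum_e\lambda_ev_eK_e$ produces $\sum_e\lambda_eT_e\in G^\rho(P)$. The claim follows from the convexity of $\M^\rho$ and of the norm.
\end{itemize}

\subsection{The proof of the formal versions of Theorems \ref{thm:inf-main} and \ref{thm:inf-quant}}\label{app:main}
We need three lemmas. The first reduces all losses to finite ones.

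\begin{lemma}\label{lem:approx}
Let $\ell$ be a loss. For each $n$, partition $A$ into finitely many nonempty Borel sets $C_{n,i}$ of diameter at most $1/n$, and put
\[
\ell_n(i,y)=\tfrac1n\Big\lfloor n\cdot\min\Big\{n,\ \inf_{a\in C_{n,i}}\ell(a,y)\Big\}\Big\rfloor .
\]
Then $\ell_n$ is a finite loss, and $\ell_n(i,y)\le\ell(a,y)$ for $a\in C_{n,i}$. Moreover $H_{\ell_n}\le H_\ell$, and $H_{\ell_n}\to H_\ell$ pointwise.
\end{lemma}
\begin{proof}
The infimum may be taken over a countable dense subset, so it is measurable in $y$. The vector $\ell_n(\cdot,y)$ takes finitely many values, so $\ell_n$ is finite. The two inequalities are immediate.

Fix $\phi$, a minimizer $i_n$ for $H_{\ell_n}(\phi)$, and a point $a_n\in C_{n,i_n}$. Pass to a subsequence along which $H_{\ell_n}(\phi)$ tends to its lower limit and $a_n$ tends to some $a$. By continuity, $\ell_n(i_n,y)\to\ell(a,y)$ for every $y$. Fatou's lemma gives $\liminf_nH_{\ell_n}(\phi)\ge\int\ell(a,y)\pi(dy|\phi)\ge H_\ell(\phi)$.
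\end{proof}

The second lemma identifies the excess risk.

\begin{lemma}\label{lem:excess}
If $\Delta=0$, then $f_\Phi$ is OOD optimal for every loss. In general, the supremum of $R(f_\Phi)-\inf_fR(f)$ over losses with values in $[0,1]$ equals $\Delta$, and so does the supremum over finite losses with values in $[0,1]$.
\end{lemma}
\begin{proof}
Fix $\ell$, $f$ and $e$. Write $\ell_n(i,y)=w(i,r(y))$ with $\max w=\sup\ell_n$, and let $q(x)$ be the index of the cell $C_{n,i}$ containing $f(x)$. By the definition of $\Delta$ and (F3),
\[
R(f)\ \ge\ \sup_{Q\in\M}\langle w,Q^\rho\rangle\ \ge\ \E_eH_{\ell_n}(\Phi)-\Delta\sup\ell_n .
\]
Let $n\to\infty$ using Fatou's lemma, and take the supremum over $e$. This gives $R(f)\ge R(f_\Phi)$ if $\Delta=0$, and $R(f)\ge R(f_\Phi)-\Delta$ if $\ell\le1$.

Conversely, suppose that $D=\dist(\M^\rho,G^\rho(P_e))>0$. These two convex sets are at $\ell^1$ distance $2D$. Hence some matrix $v$ with entries in $[-1,1]$ separates them with margin $2D$. Tables have mass one, so $w=(1+v)/2$ satisfies
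\[
\min_{T\in G^\rho(P_e)}\langle w,T\rangle-\sup_{Q\in\M}\langle w,Q^\rho\rangle\ge D .
\]
Consider the finite loss $w(i,r(y))\in[0,1]$. The first term is at most $R(f_\Phi)$ by (F3). The second is the worst risk of the predictor $q$. So the excess risk is at least $D$.
\end{proof}

The third lemma is the central step. It turns simulation into conditional independence.

\begin{lemma}\label{lem:chain}
Fix $e$ and $\rho=(q,r)$, and let $J=I_{P_e}(r(Y);\Phi)\le\log k$. For every integer $n\ge1$,
\[
\inf_{Q\in\M}\big[c_\rho(Q)+d_\rho(P_e,Q)\big]\le7n\Delta+\sqrt{J/(2n)} .
\]
\end{lemma}
\begin{proof}
Fix $\theta>0$. Choose a measurable $z$ with finite range such that $\|p(\phi)-p(\phi')\|\le\theta$ whenever $z(\phi)=z(\phi')$. By (F2) we may replace $q$ by $(q,z\circ h)$. Then $z(\Phi)=\sigma(q(X))$ for a projection $\sigma$.

\emph{Step 1: making a table conditionally independent.} For a table $T$, let $T_u$ be the mass of $\{\sigma=u\}$. Let $T(\cdot|u)$ be the conditional law of $j$ on this event, chosen arbitrarily if $T_u=0$. Define $T^\circ(i,j)=T(i)\,T(j|\sigma(i))$. Then
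\begin{equation}\label{eq:three}
\|T^\circ-S^\circ\|\le\|T-S\|+\sum_uS_u\|T(\cdot|u)-S(\cdot|u)\|\le3\|T-S\| .
\end{equation}
For the last inequality, compare both $S_uT(j|u)$ and $S_uS(j|u)$ with $T_uT(j|u)$.

For $Q\in\M$, invariance shows that $Q^\rho(\cdot|u)=\E_Q[p(\Phi)\mid z(\Phi)=u]$. Therefore
\begin{equation}\label{eq:star}
\|p(\Phi)-Q^\rho(\cdot|z(\Phi))\|\le\theta\quad Q\text{-a.s.},\qquad\text{and so}\qquad\|Q_*^\rho-(Q^\rho)^\circ\|\le\theta .
\end{equation}

\emph{Step 2: one simulation.} Let $P\in\M$. By (F4), there are $Q\in\M$ and $K$ such that $Q^\rho$ is within $\Delta+\theta$ of the table $\E_P[K_i(\Phi)p_j(\Phi)]$. Put $N(i|u)=\E_P[K_i(\Phi)\mid z(\Phi)=u]$, with any law on null cells. Let $N$ act on tables by $(NT)(i,j)=\sum_{i'}N(i|\sigma(i'))T(i',j)$. Then
\[
(NP^\rho)(i,j)=\E_P\big[K_i(\Phi)\,P^\rho(j|z(\Phi))\big].
\]
By \eqref{eq:star}, it follows that $\|Q^\rho-NP^\rho\|\le\delta$, where $\delta=\Delta+2\theta$.

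\emph{Step 3: iteration.} Start from $Q_0=P_e$ and repeat Step 2. This gives $Q_t\in\M$ and $N_t$ with $\|Q_t^\rho-N_tQ_{t-1}^\rho\|\le\delta$ for $t=1,\dots,n$.

Now draw $(X,Y)$ from $P_e$, and set $V=r(Y)$ and $Z_0=z(\Phi)$. Using fresh randomness at each step, draw $U_t$ from $N_t(\cdot|Z_{t-1})$ and set $Z_t=\sigma(U_t)$. The law of $(U_t,V)$ is $S_t=N_t\cdots N_1P_e^\rho$. By induction and contraction, $\|S_t-Q_t^\rho\|\le t\delta$. The chain rule and data processing give
\[
\mathrm{KL}(S_t\,\|\,S_t^\circ)=I(V;U_t|Z_t)=I(V;U_t)-I(V;Z_t)\le I(V;Z_{t-1})-I(V;Z_t).
\]
The right sides sum to at most $I(V;Z_0)\le J$. By Pinsker's inequality, some $t\in[n]$ satisfies $\|S_t-S_t^\circ\|\le\sqrt{J/(2n)}$.

\emph{Step 4: conclusion.} For this $t$, redraw $U_t$ from its conditional law given $Z_t$ and call the result $U'$. Then $(U',V)$ has law $S_t^\circ$. Since $U'$ was produced from $\Phi$ and independent randomness, $S_t^\circ\in G^\rho(P_e)$. By \eqref{eq:three} and \eqref{eq:star}, $\|(Q_t)_*^\rho-S_t^\circ\|\le\theta+3n\delta$. Hence
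\[
d_\rho(P_e,Q_t)\le\theta+3n\delta,\qquad c_\rho(Q_t)\le n\delta+\sqrt{J/(2n)}+\theta+3n\delta .
\]
Add these bounds and let $\theta\to0$.
\end{proof}

\begin{thm}\label{thm:main}
For an invariant feature, the following are equivalent:
\begin{itemize}
\item[(a)] $f_\Phi$ is OOD optimal for every loss;
\item[(b)] $f_\Phi$ is OOD optimal for every finite loss;
\item[(c)] $\Delta=0$;
\item[(d)] $\Phi$ is weakly controllable.
\end{itemize}
In all cases, $\sup_{0\le\ell\le1}[R(f_\Phi)-\inf_fR(f)]=\Delta\le\Gamma$. If $I=\sup_eI_{P_e}(Y;\Phi)$ is finite, then $\Gamma\le7\Delta+3(I\Delta)^{1/3}$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:excess} gives the formula for the excess risk and the equivalence of (a), (b) and (c). The triangle inequality gives $\Delta\le\Gamma$, so (d) implies (c). If $\Delta=0$, let $n\to\infty$ in Lemma~\ref{lem:chain}. Since $J$ is finite at each resolution, we obtain (d), even when $I=\infty$.

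For the last bound we may assume $\Delta>0$, and we have $J\le I$. If $I=0$, take $n=1$. Otherwise take $n=\lceil\frac18(I/\Delta^2)^{1/3}\rceil$. Then $7n\Delta\le7\Delta+\frac78(I\Delta)^{1/3}$ and $\sqrt{I/(2n)}\le2(I\Delta)^{1/3}$.
\end{proof}

\subsection{The proof that the cube root is optimal}
\begin{thm}\label{thm:sharp}
(i) Whenever $\delta>0$ and $\delta^2\le J\le1/\delta$, there is a finite family with an invariant feature such that $\Delta\le\delta$, $I\le J$ and $\Gamma\ge\frac14(J\delta)^{1/3}$.

(ii) There are finite families with binary $Y$, an invariant feature and arbitrarily small $\Delta>0$, such that $\Gamma\ge\frac16\Delta^{1/3}$.
\end{thm}
In the range of (i), Theorem~\ref{thm:main} gives $\Gamma\le10(J\delta)^{1/3}$, so the two bounds match up to a constant.

\begin{proof}
Let $Y_0,W_1,\dots,W_{n+1}$ be finite-valued random variables, and name two of the values of $Y_0$ as $0$ and $1$. Let $0<\beta\le1/n$, and put
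\[
\gamma=\min_{1\le s\le n}\E\,\big\|\mathrm{Law}(Y_0|W_1,\dots,W_{s+1})-\mathrm{Law}(Y_0|W_1,\dots,W_s)\big\| .
\]
The environments are $s=0,\dots,n$. In environment $s$, an independent fair coin decides whether $Y$ equals $Y_0$ or an independent Bernoulli$(s\beta)$ variable. For $s\ge1$, let $X=(s,W_1,\dots,W_{s+1})$ and $\Phi=(s,W_1,\dots,W_s)$. For $s=0$, let $X=\Phi=(0)$. The feature is invariant because it reveals $s$. By data processing, $I\le I(Y_0;W_1,\dots,W_n)$. By (F2), we only need to consider the finest resolution.

For $s\ge1$, the feature in environment $s$ determines the input of environment $s-1$. The two labels can be coupled so that they differ with probability $\beta/2$. Environment $0$ simulates itself. Hence $\Delta\le\beta/2$.

Let $Q=\sum_s\lambda_sP_s$. The inputs of different environments have disjoint supports, so $c_\rho(Q)\ge(1-\lambda_0)\gamma/2$. Every table in $G^\rho(P_n)$ has the label marginal of $P_n$, while $Q_*$ has that of $Q$. Thus $d_\rho(P_n,Q)\ge P_n(Y=1)-Q(Y=1)\ge\lambda_0n\beta/2$. Altogether,
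\[
\Delta\le\beta/2,\qquad\Gamma\ge\tfrac12\min\{\gamma,n\beta\}.
\]

(i) Put $\eta=(J\delta)^{1/3}\in[\delta,1]$, $n=\lfloor\eta/\delta\rfloor$ and $\beta=\delta$. Then $\eta/2\le n\beta\le1$. Let $Y_0$ be uniform on $\{\pm1\}^{n+1}$, and let $W_i$ be its $i$th coordinate, flipped independently with probability $(1-\eta)/2$. Then $\gamma=\eta/2$, so $\Gamma\ge\eta/4$. Bounding KL by $\chi^2$ in each coordinate gives $I\le n\eta^2\le J$.

(ii) For an integer $l\ge1$, put $n=2l^2$ and $\beta=1/(16l^3)$. Let the $W_i$ be independent fair signs, and let $M_s$ be their running sum, stopped on reaching $\pm2l$. Given the signs, let $Y_0$ be Bernoulli with mean $\frac12+M_{n+1}/(4l)$. Given the first $s$ signs, its mean is then $\frac12+M_s/(4l)$. The walk has stopped by time $n$ with probability at most $\E M_n^2/(4l^2)\le\frac12$. Hence $\gamma\ge1/(8l)=n\beta$. This gives $\Gamma\ge1/(16l)$ and $\Delta\le1/(32l^3)$, so $\Gamma\ge\frac16\Delta^{1/3}$. Finally, $\Delta>0$ by Theorem~\ref{thm:main}.
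\end{proof}

\subsection{When conditional independence holds exactly}\label{app:exact}
Call the family \emph{compact} if $\Env$ is a compact metric space and $e\mapsto P_e(B\times C)$ is continuous for all measurable rectangles. Every finite family is compact. For a Borel probability $\lambda$ on $\Env$, write $Q_\lambda=\int P_e\,\lambda(de)$.

\begin{cor}\label{cor:compact}
For a compact family, $\Phi$ is weakly controllable if and only if for every $e$ there is $\lambda$ such that $Y\perp X\mid\Phi$ under $Q_\lambda$, and $\E_{Q_\lambda}H_\ell(\Phi)\ge\E_eH_\ell(\Phi)$ for all finite losses $\ell$.
\end{cor}
The last inequality is Blackwell's order: $\Phi$ is no more informative under $Q_\lambda$ than under $P_e$.

\begin{proof}
Given such a $\lambda$, every predictor satisfies $R(f)\ge\E_{Q_\lambda}H_\ell(\Phi)\ge\E_eH_\ell(\Phi)$ for every finite loss. So Theorem~\ref{thm:main}(b) holds.

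Conversely, let $\Gamma=0$ and fix $e$. The expectation of a bounded measurable function of $X$ is continuous in the environment, by uniform approximation with simple functions. Hence $\lambda\mapsto c_\rho(Q_\lambda)+d_\rho(P_e,Q_\lambda)$ is continuous on the weakly compact set of all $\lambda$. Its zero set is closed and nonempty. By (F2), these zero sets have the finite intersection property, so some $\lambda$ lies in all of them.

The laws $Q=Q_\lambda$ and $Q_*$ then agree on rectangles, so they are equal. For a finite loss $\ell(i,y)=w(i,r(y))$, take $\rho=(f_\Phi,r)$. Since $d_\rho(P_e,Q)=0$, (F3) gives $\E_QH_\ell(\Phi)=\langle w,Q_*^\rho\rangle\ge\E_eH_\ell(\Phi)$.
\end{proof}

\textbf{A family that is not compact.} Fix any law of $(\Phi,W,Y)$ with $W\in\mathbb R^d$ and conditional law $\pi$. In environment $e\in\mathbb R^d$, let $X=(\Phi,W+e)$. We use the averaging argument of Hunt and Stein. If $U$ is independent and uniform on $[-L,L]^d$, then the total variation distance between $(\Phi,W+U,Y)$ and $(\Phi,U,Y)$ is at most $\E\min\{1,\sum_i|W_i|/(2L)\}$. This tends to $0$ as $L\to\infty$. The tables of the first triple lie in the closure of $\M^\rho$, and those of the second lie in $G^\rho(P_e)$. Hence $\Delta=0$.

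Now let $\Phi$ be constant and let $W=Y$ be a fair bit. No mixture makes $X$ independent of $Y$, because $U$ and $U+1$ never have the same law. So compactness cannot be dropped from Corollary~\ref{cor:compact}.

\subsection{The proofs for other classes of losses}\label{app:other}
In this subsection, $\T$ denotes the closure of $\M^\rho$. It is compact and convex.

\begin{prop}\label{prop:single}
Let $Y\in[k]$, $A=\Sx_k$ and $r=\mathrm{id}$. Suppose that $\ell$ is convex in $a$, that $a=p$ minimizes $\sum_jp_j\ell(a,j)$, and that the minimum value $F(p)$ is finite, continuous and strictly concave. Then $f_\Phi=p(\Phi)$ is OOD optimal for $\ell$ if and only if, for all $q$ and $\theta>0$, some $Q\in\M$ satisfies
\[
c_\rho(Q)\le\theta\qquad\text{and}\qquad\E_QF(p(\Phi))\ge R(f_\Phi)-\theta .
\]
If the law of $\Phi$ does not depend on $e$, this is equivalent to optimality for every loss.
\end{prop}
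\begin{proof}
Let $a_0$ be the uniform law, and put $L=\max_j\ell(a_0,j)$. For $0<t<1$, the map $a\mapsto(1-t)a+ta_0$ raises the loss by at most $tL$. On its image $A_t$, the loss is at most $B_t=k\max F/t$, because $a_j\ell(a,j)\le F(a)$.

\emph{Sufficiency.} Given $f$, map it into $A_t$ and round it to finitely many values $a^{(q(x))}\in A_t$, changing the loss by at most $t$ in the rounding. With $w(i,j)=\ell(a^{(i)},j)$ and $Q$ as in the statement,
\[
R(f)+tL+t\ge\langle w,Q^\rho\rangle\ge\langle w,Q_*^\rho\rangle-B_t\theta\ge R(f_\Phi)-\theta-B_t\theta .
\]
Let $\theta\to0$ and then $t\to0$.

\emph{Necessity.} Fix $\eta>0$. Choose $z$ and refine $q$ as in Lemma~\ref{lem:chain}, with a tolerance at most $\eta$ and so small that $F$ varies by at most $\eta$ over that distance. For a table $T$, let $F(T)$ be the average of $F$ over its normalized rows, with weights $T(i)$. Optimality and the minimax theorem on $A_t^m\times\T$ give $R(f_\Phi)\le\max_{\T}F+tL$ for all $t$. So some $T=Q^\rho$ with $Q\in\M$ satisfies
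\[
R(f_\Phi)-\eta\le F(T)\le F(T^\circ)\le\E_QF(p(\Phi))+\eta\le R(f_\Phi)+\eta ,
\]
where we used concavity and \eqref{eq:star}.

There is a constant $C_\theta$ such that every random point $\xi$ of $\Sx_k$ satisfies
\[
\E\|\xi-\E\xi\|\le\theta/2+C_\theta\big(F(\E\xi)-\E F(\xi)\big).
\]
Indeed, the left side and the bracket are continuous on the compact set of laws of $\xi$, and the bracket vanishes only at point masses. Applying this to the normalized rows within each cell of $\sigma$ gives $\|T-T^\circ\|\le\theta/2+2C_\theta\eta$. Thus $c_\rho(Q)\le\theta/2+(2C_\theta+1)\eta$. A small $\eta$ gives both required inequalities.

The last claim follows from (F1), (F2) and Theorem~\ref{thm:main}.
\end{proof}

A \emph{$\Phi$-dependent loss} has the form $\ell^{s(\Phi)}(a,Y)$, where $s$ is measurable with finite range and the $\ell^u$ are losses on a common $A$. A \emph{plug-in predictor} is a measurable choice of an action that minimizes its expectation under $\pi(\cdot|\Phi)$.

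\begin{thm}\label{thm:inv}
Let $\Phi$ be any feature and $\pi$ any kernel. The following are equivalent:
\begin{itemize}
\item[(a)] Plug-in predictors are OOD optimal for all $\Phi$-dependent losses.
\item[(b)] $\Phi$ is invariant with kernel $\pi$. Moreover, for all $e$, $\rho$, $\theta>0$ and measurable $s$ with finite range, there is $Q\in\M$ such that $c_\rho(Q)\le\theta$ and the laws of $s(\Phi)$ under $Q$ and $P_e$ are within $\theta$.
\end{itemize}
\end{thm}
\begin{proof}
\emph{(b) implies (a).} Apply Lemma~\ref{lem:approx} to all the $\ell^u$ with common partitions. Let $H_n(\phi)$ be the least expectation of $\ell_n^{s(\phi)}$ under $\pi(\cdot|\phi)$. Given $f$, let $q$ record $s(\Phi)$ and the cell of $f(X)$, and let $r$ determine all the $\ell_n^u$. Then $R(f)\ge\E_QH_n(\Phi)-n\,c_\rho(Q)$ for all $Q\in\M$. The function $H_n$ is a uniform limit of simple functions, so (b) gives $R(f)\ge\E_eH_n(\Phi)$. By Fatou's lemma and invariance, $R(f)$ is at least the risk of the plug-in predictor in environment $e$.

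\emph{(a) implies (b).} Fix $e$, $\rho$, $s$ and $\eta>0$. Refine $s$ so that $|p(\phi)-\hat p(s(\phi))|\le\eta$ for some points $\hat p(u)\in\Sx_k$. Refine $q$ so that $s\circ h=\sigma\circ q$. Neither step changes $k$. Let $\mathbf 1_j$ be the $j$th unit vector. For a table $T$ with normalized rows $\tau_i$, define
\begin{gather*}
B(T)=\sum_{i,j}T(i,j)|\tau_i-\mathbf 1_j|^2,\qquad
\hat B(T)=\sum_{i,j}T(i,j)|\hat p(\sigma(i))-\mathbf 1_j|^2,\\
\hat c(T)=\sum_i\|T(i,\cdot)-T(i)\hat p(\sigma(i))\| .
\end{gather*}
Then $0\le B\le1$ and $\hat B-B=\sum_iT(i)|\tau_i-\hat p(\sigma(i))|^2$. By the Cauchy--Schwarz inequality, $\hat c^2\le\frac k4(\hat B-B)$.

For a matrix $b\ge0$, consider the loss $b(s(\Phi),r(Y))+|a-\mathbf 1_{r(Y)}|^2$ on $A=\Sx_k$, and write $b(T)=\sum_{i,j}T(i,j)b(\sigma(i),j)$. The plug-in predictor is $p(\Phi)$. Its loss is within $3\eta$ of the loss of $\hat p(s(\Phi))$. By (a), it is at least as good as every function of $q(X)$. The minimax theorem on $\Sx_k^m\times\T$ therefore gives
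\[
\max_\T(b+\hat B)-3\eta\le\max_\T(b+B).
\]
A maximizer $T$ of the right side satisfies $\hat B(T)-B(T)\le3\eta$ and $b(T)\ge\max_\T b-1$. In particular, it lies in the compact convex set $\T_0=\{T\in\T:\hat c(T)\le\sqrt{k\eta}\}$.

Replace $b$ by $Mb$ and let $M\to\infty$. We find that $\max_{\T_0}b=\max_\T b$. Adding constants extends this to every real matrix $b$. Hence the laws of $(\sigma(i),j)$ under $\T_0$ and under $\T$ form the same compact convex set. So there is $T\in\T_0$ under which $(\sigma(i),j)$ has the law of $(s(\Phi),r(Y))$ under $P_e$.

We have $c_\rho(Q)\le\hat c(Q^\rho)+\sqrt k\,\eta$. Taking $\eta$ small and approximating $T$ by some $Q^\rho$ proves the second part of (b). Next, summing the rows of $T$ within each cell of $\sigma$ gives
\[
\sum_u\big\|P_e(s(\Phi)=u,\ r(Y)=\cdot\,)-\E_e[1_{\{s(\Phi)=u\}}\,p(\Phi)]\big\|\le\sqrt{k\eta}+\sqrt k\,\eta .
\]
The same bound holds for the original, coarser $s$. Letting $\eta\to0$ shows that the left side vanishes for every $s$ and $r$. This is invariance with kernel $\pi$.
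\end{proof}

\subsection{The proof of the formal version of Theorem \ref{thm:inf-mip}}\label{app:mip}
\begin{thm}\label{thm:mip}
Let $Y\in[k]$. Suppose that the family is compact, that the laws of $X$ under the $P_e$ are mutually absolutely continuous, and that $\Phi$ is weakly controllable. Then an invariant feature $\Psi$ solves \eqref{eq:mip} if and only if its conditional law of $Y$ equals $\pi(\cdot|\Phi)$ almost surely in every environment. In that case $f_\Psi$ is OOD optimal for every loss.

There is a family satisfying these hypotheses and \eqref{eq:ky} for which no MIP solution is OOD optimal for the cross entropy.
\end{thm}
\begin{proof}
Let $\ell$ be the cross entropy, and let $e$ attain $V=\max_eH_{P_e}(Y|\Phi)$. Take $Q=Q_\lambda$ from Corollary~\ref{cor:compact}. By Lemma~\ref{lem:approx} and Fatou's lemma, $\E_QH_\ell(\Phi)\ge V$. Let $\Psi$ be invariant, with forecast $g(X)\in\Sx_k$. Since $Y\perp X\mid\Phi$ under $Q$,
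\[
\max_{e'}H_{P_{e'}}(Y|\Psi)=R(g)\ge\E_Q\,\ell(g(X),Y)\ge V+\E_Q\,\mathrm{KL}\big(\pi(\cdot|\Phi)\,\|\,g(X)\big).
\]
So the minimum in \eqref{eq:mip} is $V$, and attaining it forces $g(X)=\pi(\cdot|\Phi)$ almost surely under $Q$. The law of $X$ under $Q$ has the same null sets as under each $P_{e'}$, so the equality holds in every environment. Conversely, equal forecasts give equal risks in every environment and for every loss. Theorem~\ref{thm:main} completes the first claim.

For the example, let $Y$ be a fair sign and let $X=(\Phi,\Psi)\in\{-1,0,1\}^2$. There are two equally likely environments, and all the noises below are independent. In both environments, $\Phi=Y$ with probability $1/6$, and otherwise $\Phi=0$.
\begin{itemize}
\item In the first, $\Psi=\Phi$ with probability $16/17$, and otherwise $\Psi$ is uniform on $\{-1,0,1\}$.
\item In the second, $\Psi$ equals $0$, $Y$ or $-Y$ with probabilities $1/5$, $18/25$ and $2/25$.
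\end{itemize}
All nine inputs occur in both environments. The feature $\Phi$ is invariant and satisfies \eqref{eq:ky}, with $e'$ the first environment. The feature $\Psi$ is also invariant, since $\E_e[Y|\Psi]=\frac45\Psi$ in both.

Under the pooled law, $\Psi\ne0$ with probability greater than $2/5$. Measuring information in bits, and writing $h_2$ for the binary entropy, we obtain
\[
I(Y;\Psi)>\tfrac25\big(1-h_2(0.1)\big)>\tfrac15>\tfrac16=I(Y;\Phi).
\]
Every MIP solution therefore has a forecast different from $\pi(\cdot|\Phi)$. By the first part, its worst cross entropy exceeds $V$.
\end{proof}

\end{document}
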